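# The Weakest Smoothness Condition for Relaxed Majorization-Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence theorems for majorization-minimization (MM) usually bound the difference between the surrogate and the objective. For semi-algebraic and globally subanalytic programs, we determine exactly which bounds guarantee convergence of the whole sequence. The answer, which we call *arcwise smoothness*, modifies the asymptotic smoothness of Xu, Lin, Zhao, and Zha: difference quotients are taken along arcs $\gamma(t)$, over increments no shorter than $t^2$. If it holds, bounded iterates with sufficient descent have finite length and converge at a polynomial rate. If it fails, there is an objective whose values decay no faster than $1/k$ and, after one variable is added, the iterates need not converge. The condition is much weaker than the usual quadratic bound. It covers surrogates that are smooth only in their parameters, and reweighting with unbounded weights. We also show that asymptotic smoothness itself implies neither convergence nor stationarity, and we apply our result to robust matrix factorization (RMF) with non-Lipschitz regularizers.

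## 1 Introduction

We study the program
$$\min_{x\in\mathcal C} f(x),\tag{1}$$
in which $\mathcal C\subseteq\mathbb R^n$ is non-empty, closed and convex. The objective is continuous and bounded below, and we assume neither smoothness nor convexity. MM replaces (1) by a sequence of easier programs.

> **Algorithm 1 (MM).** Choose $x_1\in\mathcal C$. For $k=1,2,\dots$, build a surrogate $g_k:\mathcal C\to\mathbb R\cup\{+\infty\}$ and take $x_{k+1}\in\operatorname{argmin}_{\mathcal C}g_k$.

We ask how large $g_k-f$ may be if the iterates are to converge.

### 1.1 Existing Convergence Results for MM

One line of work studies limit points. Mairal (2013) assumes that $g_k-f$ has a Lipschitz gradient. Razaviyayn, Hong, and Luo (2013) use jointly continuous global majorants with matching directional derivatives. Drusvyatskiy, Ioffe, and Lewis (2021) assume $|g_k-f|\le\omega(\|x-x_k\|)$ for a growth function $\omega(s)=o(s)$. The relaxed MM of Xu et al. (2016) asks only for
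$$g_k(x_k)=f(x_k),\qquad f(x_{k+1})\le g_k(x_{k+1}),\qquad\text{(Locally Majorant)}\tag{2}$$
$$\nabla f(x_k;d)-\nabla g_k(x_k;d)\to0\quad\text{for feasible }d.\qquad\text{(Asymptotic Smoothness)}\tag{3}$$
Their Theorem 1 states that, for strongly convex surrogates and bounded iterates, there is sufficient descent and every limit point is stationary. The second assertion needs a further hypothesis, as Proposition 2 shows.

A second line proves convergence of the whole sequence from the Kurdyka–Łojasiewicz (KL) inequality (Attouch, Bolte, and Svaiter 2013), possibly with summable errors (Frankel, Garrigos, and Peypouquet 2015). Bolte and Pauwels (2016) and Pauwels (2016) apply it to the optimal value of the surrogate, under Lipschitz-type regularity. Mukkamala, Fadili, and Ochs (2022) bound the model error by the Bregman distance of a $C^2$ kernel. Xu, Li, and Pong (2026) treat weakly convex objectives under the one-sided bound $g_k-f\le L\|x-x_k\|^2$. Quadratic bounds are not always needed: Liu, Pong, and Takeda (2019) avoid them for difference-of-convex programs by using a conjugate function. All these conditions are sufficient, and we know of none that has been shown necessary.

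### 1.2 Contributions

(a) We prove finite length and polynomial rates under arcwise smoothness, and we repair the stationarity assertion of Xu et al. (Theorem 1).

(b) We prove that arcwise smoothness is also necessary, in the sense of Theorem 2. Within that framework the bound on $g_k-f$ cannot be relaxed further.

(c) We verify the condition for surrogates that are smooth in a parameter but may be non-Lipschitz in $x$, and for unsmoothed reweighting. The latter gives a convergent method for RMF with non-Lipschitz regularizers (Theorem 3).

Table 1 compares the results. Our use of a curve of worst points follows Kurdyka's (1998) proof of the KL inequality.

**Table 1.** Conditions on the surrogate.

| Analysis | Condition on $g_k-f$ | Objective | Subject of the result |
|---|---|---|---|
| Xu et al. (2016) | (3) | continuous | limit points |
| Drusvyatskiy et al. (2021) | growth function | lower semicontinuous | limit points |
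| Mukkamala et al. (2022) | $C^2$ Bregman bound | definable | whole sequence |
| Xu, Li, and Pong (2026) | quadratic bound | weakly convex, KL | whole sequence |
| This paper | arcwise smooth bound | continuous, tame | whole sequence, with converse |

## 2 Relaxed MM under Arcwise Smoothness

We begin with the definitions. The first two are those used by Xu et al. (2016).

**Definition 1 (Sufficient Descent).** The iterates have sufficient descent if, for some $\alpha>0$ and all $k$, $f(x_k)-f(x_{k+1})\ge\alpha\|x_{k+1}-x_k\|^2$.

**Definition 2 (Stationary Point).** A direction $d$ is feasible at $x$ if $x+d\in\mathcal C$. Put $\nabla f(x;d)=\liminf_{\tau\downarrow0}(f(x+\tau d)-f(x))/\tau$. The point $x$ is stationary if $\nabla f(x;d)\ge0$ for all feasible $d$.

**Definition 3 (Tame Sets and Arcs).** Fix either the semi-algebraic or the globally subanalytic sets, and call them tame. A function, possibly taking the value $+\infty$, is tame if the graph of its finite part is tame. An arc is a continuous tame map $\gamma:[0,t_0]\to\mathcal C$ with $t_0>0$.

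From now on $\mathcal C$ and $f$ are tame.

**Definition 4 (Arcwise Smoothness).** A *gap bound* is a tame function $D:\mathcal C\times\mathcal C\times[0,1]\to[0,+\infty]$ such that $D(x,y,e)$ is non-decreasing in $e$ and $D(y,y,e)=0$. It is *arcwise smooth* if every arc $\gamma$ satisfies
$$\liminf_{t\downarrow0}\ \inf_{0\le u\le t-t^2}\frac{D(\gamma(u),\gamma(t),t)}{t-u}=0.\tag{4}$$

We keep (2) and replace (3) by the requirement that, for large $k$,
$$g_k(x)-f(x)\le D(x,x_k,e_k)\quad\forall x\in\mathcal C,\qquad e_k=O(1/k).\tag{5}$$
The third argument of $D$ allows errors that vanish only in the limit. The surrogates themselves need not be tame, and they may depend on the entire history.

A convenient sufficient test for (4) is
$$D(\gamma(t-t^2),\gamma(t),t)=o(t^2)\quad\text{for every arc }\gamma.\tag{6}$$
The test is preserved by sums and positive multiples. It is also preserved if $D$ is set to $+\infty$ whenever $\|x-y\|$ exceeds a fixed radius.

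**Proposition 1.** *The following gap bounds pass the test (6).*

*(a) **Powers.** $D=e^p\|x-y\|^q$, for rational $p\ge0$ and $q\ge1$ with $p+q\ge2$. If instead $p+q<2$ and $\mathcal C$ is not a point, no gap bound above a positive multiple of this function is arcwise smooth.*

*(b) **Smoothness in a parameter.** Let $A\subset\mathbb R^N$ be an open ball and let $G:\mathcal C\times A\to\mathbb R$ be tame. Suppose that $\nabla_aG(x,a)$ exists, is bounded, and is Lipschitz in $a$, uniformly for $x$ in bounded sets. Call $a$ $e$-tangent at $y$ if $G(y,a)=f(y)$ and*
$$G(x,a)-f(x)\ge-e\|x-y\|-o(\|x-y\|)\quad\text{as }x\to y\text{ in }\mathcal C.$$
*Take $D(x,y,e)=\sup\{(G(x,a)-f(x))_+:a\text{ is }e\text{-tangent at }y\}$, with $\sup\emptyset=0$.*

*(c) **Reweighting.** Let $\psi:\mathcal C\to[0,\infty)$ and $\phi:[0,\infty)\to\mathbb R$ be continuous and tame, with $\phi$ differentiable on $(0,\infty)$. For $\psi(y)>0$ take*
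$$D=\bigl|\phi(\psi(y))+\phi'(\psi(y))(\psi(x)-\psi(y))-\phi(\psi(x))\bigr|.$$
*For $\psi(y)=0$ take $D=0$ if $\psi(x)=0$, and $D=+\infty$ otherwise.*

Part (a) contains the quadratic bounds, including that of Xu et al. (2016, Proposition 1). Part (b) requires no smoothness in $x$. It covers bounded linear combinations of finitely many continuous tame functions, and so extends the difference-of-convex case. In part (c), $\phi'$ may be unbounded near zero.

Bounds in terms of distance alone miss these cases. For example, on $[0,\infty)$ the Bregman distance of $x^{3/2}$ is arcwise smooth by (c). Its best bound in terms of distance has order $|x-y|^{3/2}$, which fails by (a).

**Theorem 1 (Convergence).** *Assume (2), and assume (5) with an arcwise smooth $D$. Suppose that $\{x_k\}$ is bounded and has sufficient descent.*

*(a) We have $\sum_k\|x_{k+1}-x_k\|<\infty$. The limit $x^*$ satisfies, for some $\eta>0$,*
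$$f(x_k)-f(x^*)=O(k^{-1-2\eta}),\qquad\|x_k-x^*\|=O(k^{-\eta}).$$

*(b) We have $\nabla f(x^*;d)\ge0$ for every feasible $d$ such that*
$$\limsup_{\tau\downarrow0}\ \frac1\tau\,\liminf_{k\to\infty}\,(g_k-f)(x^*+\tau d)\le0.\tag{7}$$
*In particular, $x^*$ is stationary if $D$ is finite and continuous for small $\|x-y\|$, and $D(x,y,0)=o(\|x-y\|)$ as $x\to y$ for each $y$.*

Sufficient descent is automatic if the $g_k$ are strongly convex with a common modulus. It also holds if $g_k-\frac\rho2\|\cdot-x_k\|^2$ still satisfies (2) for a fixed $\rho>0$ (Xu et al. 2016). Condition (7) resembles (3), but it lets $k\to\infty$ before $\tau\downarrow0$. Under (2), it gives $\nabla f(x^*;d)\ge0$ at any limit point $x^*$, even without tameness or (5).

**Remark 1.** In Theorem 1, condition (2) and exact minimization may be replaced by
$$f(x_k)-f(x_{k+1})\ge\beta\bigl(f(x_k)-\inf\nolimits_{\mathcal C}g_k\bigr)\quad\text{for a fixed }\beta\in(0,1].\tag{8}$$
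We give the proof in this generality.

**Corollary 1.** *Let $g_k=G(\cdot,a_k)$, with $G$ as in Proposition 1(b) and arbitrary $a_k\in A$. Assume (2), sufficient descent and bounded iterates. Then Theorem 1 applies in each of the following cases:*

*(i) for every $k$, $g_k\ge f$ near $x_k$;*

*(ii) for every $k$, $f$ and $g_k$ are Lipschitz near $x_k$, and $\nabla f(x_k;d)-\nabla g_k(x_k;d)\le e_k\|d\|$ for all feasible $d$, where $0\le e_k=O(1/k)$.*

For these families, therefore, condition (3) at the non-summable rate $1/k$ already gives finite length. Global majorants need no derivative condition.

We turn to the converse. Fix $\rho>0$. A *$D$-run* for $f$ is a bounded sequence produced by Algorithm 1 with
$$f+\tfrac\rho2\|\cdot-x_k\|^2\le g_k\le f+D(\cdot,x_k,1/k).\tag{9}$$
Every $D$-run satisfies (2) and has sufficient descent. An *extended $D$-run* is defined in the same way on $\mathcal C\times\mathbb R$. Its objective is $(x,\zeta)\mapsto f(x)$, and its gap bound is $D(x,y,e)+\frac\rho2(\zeta-\zeta')^2$.

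**Theorem 2 (Necessity).** *Let $D$ be a lower semicontinuous gap bound with $D(x,y,e)\ge\frac\rho2\|x-y\|^2$. Let $f$ range over the continuous tame functions on $\mathcal C$ that are bounded below. The following are equivalent.*

*(i) $D$ is arcwise smooth.*

*(ii) For every $f$, every $D$-run satisfies $f(x_k)-\lim_jf(x_j)=o(1/k)$.*

*(iii) For every $f$, every extended $D$-run converges.*

*If (i) fails, the runs violating (ii) and (iii) can be chosen so that $g_k$ and the objective have equal directional derivatives at the current iterate, for every $k$.*

The added variable in (iii) cannot be omitted, because every $D$-run on the real line converges. Indeed, its steps tend to zero, so otherwise its limit points would fill an interval on which $f$ equals its limiting value. Some iterate would land in that interval, and sufficient descent would stop the run.

## 3 Solving Robust Matrix Factorization by Reweighted MM

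Let $M$ be an $m\times n$ data matrix with 0-1 mask $W$. Write $x=(U,V)$ for the factors, which are restricted to a tame closed convex set $\mathcal C$. We consider
$$F(x)=\|W\odot(M-UV^T)\|_1+R(x)+\lambda\sum_{B\in\mathcal B}\|x_B\|^\nu.\tag{10}$$
Here $R\ge0$ is tame, convex and finite everywhere, $\lambda>0$, and $\nu\in(0,1)$ is rational. The collection $\mathcal B$ consists of groups of entries of $x$, which may overlap.

For $\mathcal B=\emptyset$ this is the model of Xu et al. (2016), and whole-sequence convergence is within the scope of Pauwels (2016) and Xu, Li, and Pong (2026). With the last term, $F$ is in general neither locally Lipschitz nor weakly convex.

We majorize that term by the classical reweighted quadratic (see Gorodnitsky and Rao 1997), without a smoothing parameter:
$$Q(z;y)=\tfrac\nu2\|y\|^{\nu-2}\|z\|^2+\bigl(1-\tfrac\nu2\bigr)\|y\|^\nu\qquad(y\ne0).$$
We let $Q(\cdot;0)$ be the indicator function of $\{0\}$. With $\Delta U=U-U_k$ and $\Delta V=V-V_k$, we add this to the surrogate of Xu et al.:
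$$\begin{aligned}G_k(x)={}&\|W\odot(M-U_kV_k^T-\Delta UV_k^T-U_k\Delta V^T)\|_1+R(x)\\&+\lambda\sum_{B\in\mathcal B}Q(x_B;x_{k,B})+\tfrac{\rho_{u,k}}2\|\Delta U\|_F^2+\tfrac{\rho_{v,k}}2\|\Delta V\|_F^2.\end{aligned}\tag{11}$$
Applying $|\langle a,b\rangle|\le\frac12(\|a\|^2+\|b\|^2)$ to each entry gives
$$\|W\odot(\Delta U\Delta V^T)\|_1\le\tfrac n2\|\Delta U\|_F^2+\tfrac m2\|\Delta V\|_F^2.\tag{12}$$
Hence $G_k\ge F$ once $\rho_{u,k}\ge n$ and $\rho_{v,k}\ge m$. Backtracking therefore achieves (2) with bounded proximal weights.

**Theorem 3.** *Suppose that $\{x\in\mathcal C:F(x)\le F(x_1)\}$ is bounded. Let $\rho_{u,k}$ and $\rho_{v,k}$ lie in a fixed compact subinterval of $(0,\infty)$, and let (2) hold. Then the iterates obtained from (11) have finite length. They converge to a stationary point of $F$, at the rates of Theorem 1.*

### 3.1 Two Variants of RMF

**Low Rank Matrix Recovery.** Let the $j$-th group consist of the $j$-th columns of $U$ and $V$. The penalty then encourages redundant rank-one components to vanish.

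**Non-negative Matrix Factorization.** Let $\mathcal C$ be the non-negative orthant and $R=\frac{\lambda_u}2\|U\|_F^2$ with $\lambda_u>0$. Let each entry of $V$ form a group, which encourages sparse coefficients.

In both variants $F$ is coercive, so the boundedness assumption holds from every starting point.

### 3.2 Minimizing the Surrogate Inexactly

Theorem 3 remains valid if the inner solver is stopped early. Let $\Gamma_k=G_k(x_k)-\min_{\mathcal C}G_k$. Accept any $x_{k+1}\in\mathcal C$ that satisfies (2) and $G_k(x_k)-G_k(x_{k+1})\ge\beta\Gamma_k$. Then (8) holds.

If $\rho$ is the common modulus of strong convexity, both $x_k$ and $x_{k+1}$ lie within $\sqrt{2\Gamma_k/\rho}$ of the exact minimizer. Thus $\|x_{k+1}-x_k\|^2\le8\Gamma_k/\rho$, which gives sufficient descent with $\alpha=\beta\rho/8$.

## 4 Examples

The surrogates constructed for Theorem 2 need not be convex. The next examples show that (3) is insufficient even for one fixed rule producing strongly convex global majorants.

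**Proposition 2.** *In both examples below, the surrogates are $1$-strongly convex global majorants, (2) and (3) hold, and the iterates are bounded.*

*(a) On $\mathbb R$, let*
$$f(x)=\tfrac12x^2+\min(x,0),\qquad g_k(x)=\tfrac12x^2+\tfrac12(x-x_k)^2,\qquad x_1=1.$$
*The iterates converge to a non-stationary point.*

*(b) On $\mathbb R^2\times\mathbb R$, let $f(z,h)=h^2$. Let $J$ be the rotation by $\pi/2$, and put*
$$g_k(z,h)=h^2+\tfrac12\|z-z_k\|^2+\tfrac34\bigl\|h_k(z-z_k)+(h-h_k)Jz_k\bigr\|^{4/3}.$$
*Starting from $z_1=(2,0)$ and $h_1=1$, the limit points of the iterates form a circle.*

Example (a) contradicts the stationarity assertion of Xu et al. (2016, Theorem 1) as stated. It does not affect their RMF application, whose surrogates obey a quadratic bound. The underlying phenomenon is known in difference-of-convex programming (Pang, Razaviyayn, and Alvarado 2017).

In example (b), the surrogate is semi-algebraic and jointly $C^1$ in the point and the iterate. So the Lipschitz assumption in Proposition 1(b) cannot be weakened to continuity. The construction imitates horizontal gradient flows, which can accumulate on closed curves (Dinh, Kurdyka, and Orro 2009).

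## 5 Conclusions

Arcwise smoothness characterizes the tame gap bounds that guarantee convergence of relaxed MM, in the sense of Theorem 2. For these bounds there is no intermediate behavior. Either every run has objective error $O(k^{-1-2\eta})$ for some $\eta>0$, or some run has error at least of order $1/k$.

The characterization concerns all surrogates below a given bound, so a particular rule may still converge when its bound fails (4). We have also not treated general KL objectives, since our proofs use Puiseux expansions.

## References

- Attouch, H.; Bolte, J.; and Svaiter, B. F. 2013. Convergence of descent methods for semi-algebraic and tame problems. *Math. Program.* 137.
- Bolte, J., and Pauwels, E. 2016. Majorization-minimization procedures and convergence of SQP methods for semi-algebraic and tame programs. *Math. Oper. Res.* 41.
- Dinh, S. T.; Kurdyka, K.; and Orro, P. 2009. Gradient horizontal de fonctions polynomiales. *Ann. Inst. Fourier* 59.
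- van den Dries, L. 1986. A generalization of the Tarski–Seidenberg theorem, and some nondefinability results. *Bull. Amer. Math. Soc.* 15.
- van den Dries, L., and Miller, C. 1996. Geometric categories and o-minimal structures. *Duke Math. J.* 84.
- Drusvyatskiy, D.; Ioffe, A. D.; and Lewis, A. S. 2021. Nonsmooth optimization using Taylor-like models: error bounds, convergence, and termination criteria. *Math. Program.* 185.
- Frankel, P.; Garrigos, G.; and Peypouquet, J. 2015. Splitting methods with variable metric for Kurdyka–Łojasiewicz functions and general convergence rates. *J. Optim. Theory Appl.* 165.
- Gorodnitsky, I. F., and Rao, B. D. 1997. Sparse signal reconstruction from limited data using FOCUSS. *IEEE Trans. Signal Process.* 45.
- Kurdyka, K. 1998. On gradients of functions definable in o-minimal structures. *Ann. Inst. Fourier* 48.
- Liu, T.; Pong, T. K.; and Takeda, A. 2019. A refined convergence analysis of pDCA$_e$ with applications to simultaneous sparse recovery and outlier detection. *Comput. Optim. Appl.* 73.
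- Mairal, J. 2013. Optimization with first-order surrogate functions. *ICML*.
- Mukkamala, M. C.; Fadili, J.; and Ochs, P. 2022. Global convergence of model function based Bregman proximal minimization algorithms. *J. Global Optim.* 83.
- Pang, J.-S.; Razaviyayn, M.; and Alvarado, A. 2017. Computing B-stationary points of nonsmooth DC programs. *Math. Oper. Res.* 42.
- Pauwels, E. 2016. The value function approach to convergence analysis in composite optimization. *Oper. Res. Lett.* 44.
- Razaviyayn, M.; Hong, M.; and Luo, Z.-Q. 2013. A unified convergence analysis of block successive minimization methods for nonsmooth optimization. *SIAM J. Optim.* 23.
- Rockafellar, R. T., and Wets, R. J-B. 1998. *Variational Analysis*. Springer.
- Xu, C.; Lin, Z.; Zhao, Z.; and Zha, H. 2016. Relaxed majorization-minimization for non-smooth and non-convex optimization. *AAAI*. arXiv:1511.08062.
- Xu, J.; Li, G.; and Pong, T. K. 2026. Kurdyka–Łojasiewicz-based convergence analysis with approximate weakly convex subdifferentials: bundle, quadratic penalty, and moving balls approximation methods. arXiv:2610.26263.

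# Supplementary Material

## Proofs

We use three standard facts (van den Dries 1986; van den Dries and Miller 1996).

- **(T1)** Sets defined from tame sets by first-order formulas are tame. This covers suprema, infima and derivatives. A tame subset of $\mathbb R$ is a finite union of points and intervals.
- **(T2)** Every tame family of non-empty sets has a tame selection.
- **(T3)** Near zero, a tame function $(0,t_0)\to\mathbb R$ equals a convergent Puiseux series $\sum_{j\ge j_0}c_jt^{j/N}$, with $j_0\in\mathbb Z$ and $N\in\mathbb N$.

By (T3), a bounded tame curve $w$ extends continuously to zero. It also satisfies $\|w'(t)\|=O(t^{\mu-1})$ for some $\mu\in(0,1]$. Since $t^\mu-u^\mu\le t^{\mu-1}(t-u)$ for $0\le u\le t$, integration gives
$$\|w'(t)\|=o(1/t),\qquad\|w(t)-w(u)\|\le o(1/t)\,(t-u)\quad\text{uniformly for }0\le u\le t.\tag{13}$$
In particular, $w$ varies by $o(t)$ on $[t-2t^2,t]$.

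### Proof of Proposition 1

Each function in the statement is a gap bound, with tameness given by (T1). To verify (6), fix an arc $\gamma$ and put $u=t-t^2$.

**(a)** By (13), $t^p\|\gamma(t)-\gamma(u)\|^q=o(t^{p+q})$. This gives (6) when $p+q\ge2$.

Now let $p+q<2$. Choose $y\in\mathcal C$, a feasible $d\ne0$, and a rational $\mu\in(0,1]$ with $q\mu\le2-p-q$. Take $\gamma(t)=y+t^\mu d$. For every $0\le u\le t-t^2$, concavity gives $t^\mu-u^\mu\ge\mu t^{\mu-1}(t-u)$. Hence
$$\frac{t^p\|\gamma(t)-\gamma(u)\|^q}{t-u}\ge(\mu\|d\|)^q\,t^{p+q(\mu-1)+2(q-1)}\ge(\mu\|d\|)^q,$$
and (4) fails.

**(b)** Suppose that (6) fails along $\gamma$. By (T1) and (T2), there are $c>0$ and a tame curve $a(t)\in A$ such that, for all small $t$, the parameter $a(t)$ is $t$-tangent at $\gamma(t)$ and
$$G(\gamma(u),a(t))-f(\gamma(u))>ct^2.\tag{14}$$
The curve $b(t)=\nabla_aG(\gamma(t),a(t))$ is tame and bounded. We have $f(\gamma(s))=G(\gamma(s),a(s))$, so smoothness in the parameter gives, for some $L$ and all small $s,v>0$,
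$$G(\gamma(s),a(v))-f(\gamma(s))\le\langle b(s),a(v)-a(s)\rangle+L\|a(v)-a(s)\|^2.\tag{15}$$

Fix $v$, divide by $s-v>0$, and let $s\downarrow v$. By tangency, the lower limit of the left side is at least $-v\|\gamma'(v)\|$. The right side tends to $-\langle b(v),a'(v)\rangle$. Therefore
$$\langle b(v),a'(v)\rangle\le v\|\gamma'(v)\|=o(1)\quad\text{as }v\downarrow0.$$
Together with (13), this yields
$$\begin{aligned}\langle b(u),a(t)-a(u)\rangle&=\int_u^t\langle b(v),a'(v)\rangle\,dv+\int_u^t\langle b(u)-b(v),a'(v)\rangle\,dv\\&\le o(1)\,t^2+o(t)\,o(1/t)\,t^2=o(t^2).\end{aligned}$$
Also $\|a(t)-a(u)\|^2=o(t^2)$. Thus (15) with $(s,v)=(u,t)$ contradicts (14).

**(c)** Put $s(t)=\psi(\gamma(t))$. If $s$ is constant near zero, the left side of (6) vanishes. Otherwise $s(t)>0$ for small $t>0$. With $w=\phi'\circ s$, we then have
$$D(\gamma(u),\gamma(t),t)=\Bigl|\int_u^t(w(v)-w(t))\,s'(v)\,dv\Bigr|.$$
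We may assume that $w$ is not identically zero near zero. Then (T3) gives $w'(v)/w(v)=O(1/v)$, so $w(t)=w(v)(1+O(t))$ uniformly for $v\in[u,t]$. Moreover, $ws'=(\phi\circ s)'$ is $o(1/t)$ on this interval by (13), because $\phi\circ s$ is bounded. The integral is therefore $O(t)\,o(1/t)\,t^2=o(t^2)$. ∎

### Proof of Theorem 1

The following inequality takes the place of the KL inequality.

**Lemma 1.** *Let $D$ be arcwise smooth, let $\mathcal K\subseteq\mathcal C$ be compact and tame, and let $f_\infty\in\mathbb R$. There are $\theta\in[\frac12,1)$ and $r_0>0$ with the following property. Suppose that $y\in\mathcal K$, $e\in[0,1]$ and $\delta\ge0$ satisfy $r:=f(y)-f_\infty\in(0,r_0)$ and*
$$f(y)-\delta\le f(x)+D(x,y,e)\quad\forall x\in\mathcal K.\tag{16}$$
*Then $r^\theta\le e+\sqrt\delta$.*

*Proof.* For $r>0$, take the infimum of $e+\sqrt\delta$ over all triples $(y,e,\delta)$ satisfying (16) and $f(y)=f_\infty+r$. Let $\Lambda(r)$ be the minimum of this infimum and $1$. The function $\Lambda$ is tame. If $\Lambda(r)/r\to\infty$ as $r\downarrow0$, its leading Puiseux exponent is less than $1$, and the lemma follows.

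Otherwise (T3) gives $H\ge1$ with $\Lambda(r)<Hr$ for all small $r$. Put $c=1/(2H^2)$. By (T2), there is a tame curve of triples $(\gamma(t),e(t),\delta(t))$ satisfying (16), with
$$f(\gamma(t))=f_\infty+ct,\qquad e(t)+\sqrt{\delta(t)}\le Hct.$$
Thus $e(t)\le t$ and $\delta(t)\le ct^2/2$. The curve $\gamma$ extends to an arc in $\mathcal K$, and $f(\gamma(0))=f_\infty$ by continuity. For $0\le u\le t-t^2$, take $x=\gamma(u)$ in (16). Monotonicity in $e$ gives
$$D(\gamma(u),\gamma(t),t)\ge c(t-u)-\tfrac c2t^2\ge\tfrac c2(t-u),$$
which contradicts (4). ∎

Condition (2) and exact minimization imply (8) with $\beta=1$, so we assume only (8). Put
$$f_\infty=\lim_kf(x_k),\qquad r_k=f(x_k)-f_\infty,\qquad\delta_k=r_k-r_{k+1}\ge0.$$

**(a)** By (5) and (8), for large $k$,
$$f(x_k)-\delta_k/\beta\le f(x)+D(x,x_k,e_k)\quad\forall x\in\mathcal C.\tag{17}$$
Let $\mathcal K$ be the intersection of $\mathcal C$ with a closed ball containing the iterates. Lemma 1 gives $r_k^\theta\le e_k+\sqrt{\delta_k/\beta}$ for large $k$, the case $r_k=0$ being trivial.

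For every $N$, some $j\in[N,2N)$ has $\delta_j\le r_N/N$. Since $r_{2N}\le r_j$, there is a constant $c_1$ such that
$$r_{2N}^\theta\le c_1\bigl(1+\sqrt{Nr_N}\bigr)/N\quad\text{for large }N.$$
Put $\sigma_N=Nr_N$ and $2\eta=1/\theta-1>0$. As $1/\theta\le2$, we obtain
$$\sigma_{2N}\le c_2N^{-2\eta}(1+\sigma_N)$$
for a constant $c_2$. The factor $c_2N^{-2\eta}$ is eventually at most $\frac12$, so $\sigma_N$ is bounded along powers of two. The same inequality then gives $\sigma_N=O(N^{-2\eta})$ along powers of two. Since $r_k$ is non-increasing, $r_k=O(k^{-1-2\eta})$.

By Cauchy–Schwarz, $\sum_{j=N}^{2N-1}\sqrt{\delta_j}\le\sqrt{Nr_N}=O(N^{-\eta})$. Summing over $N=k,2k,4k,\dots$ gives
$$\sum_{j\ge k}\sqrt{\delta_j}=O(k^{-\eta}).\tag{18}$$
So far we have used only (17), boundedness of the iterates and monotonicity of their values. Sufficient descent gives $\|x_{j+1}-x_j\|\le\sqrt{\delta_j/\alpha}$. Finite length and the rate for $\|x_k-x^*\|$ follow from (18), and $f(x^*)=f_\infty$ by continuity.

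**(b)** By (8), $f(x_k)-\delta_k/\beta\le g_k(x)$ for every $x\in\mathcal C$. The left side tends to $f(x^*)$, so
$$f(x)-f(x^*)\ge-\liminf_k\,(g_k-f)(x).$$
Take $x=x^*+\tau d$, divide by $\tau$, and apply (7). Under the additional assumption on $D$, the lower limit in (7) is at most $D(x^*+\tau d,x^*,0)=o(\tau)$. Then (7) holds for every feasible $d$. ∎

### Proof of Corollary 1

By Proposition 1(b), it suffices to show that $a_k$ is $e_k$-tangent at $x_k$. In case (i) this holds with $e_k=0$.

In case (ii), the function $E=g_k-f$ vanishes at $x_k$ and is $L$-Lipschitz near $x_k$ for some $L$. By (T3), the directional derivatives of $f$ and $g_k$ at $x_k$ are true limits. Hence $\nabla E(x_k;d)\ge-e_k\|d\|$ for feasible $d$.

Take any points $x_k+\tau_jd_j\in\mathcal C$ with $\tau_j\downarrow0$ and $\|d_j\|=1$. After passing to a subsequence, we may assume that $d_j$ converges. For $j\ge i$, convexity gives $x_k+\tau_jd_i\in\mathcal C$, and for large $j$,
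$$\frac{E(x_k+\tau_jd_j)}{\tau_j}\ge\frac{E(x_k+\tau_jd_i)}{\tau_j}-L\|d_j-d_i\|.$$
Let $j\to\infty$ and then $i\to\infty$. The lower limit of the left side is at least $-e_k$, which proves tangency. ∎

### Proof of Theorem 2

Assume (i). Theorem 1 gives (ii). For an extended run, comparison with the point $(x,\zeta_k)$ shows that the $x$-components satisfy (17) with $\beta=1$. Hence (18) holds, and sufficient descent on $\mathcal C\times\mathbb R$ gives (iii).

Now suppose that (i) fails. Then there are an arc $\gamma$ and constants $c>0$ and $t_0\in(0,\frac14]$ such that
$$D(\gamma(u),\gamma(t),t)\ge c(t-u)\quad\text{for }0\le t\le t_0,\ \ 0\le u\le t-t^2.\tag{19}$$

**The objective.** We use a generalized conjugate (Rockafellar and Wets 1998, Section 11.L):
$$f_0(x)=\max\Bigl\{0,\ \sup_{0\le t\le t_0}\bigl[c(t-t^2)-D(x,\gamma(t),t)\bigr]\Bigr\}.$$
This function is tame and takes values in $[0,c]$. It is upper semicontinuous, because $D$ is lower semicontinuous and $[0,t_0]$ is compact.

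We claim that $f_0(\gamma(u))\le cu$ for $u\in[0,t_0]$. If $u\le t-t^2$, the bracket is at most $cu$ by (19). Otherwise it is at most $c(t-t^2)<cu$.

To obtain a continuous objective, put
$$\omega(s)=\sup\{f_0(z)-cu:\ u\in[0,t_0],\ z\in\mathcal C,\ \|z-\gamma(u)\|\le s\}.$$
This function is tame, takes values in $[0,c]$, and has $\omega(0)=0$. Upper semicontinuity and compactness give $\omega(s)\to0$ as $s\downarrow0$. By (T3) and boundedness, there are $K>0$ and a rational $\mu\in(0,1]$ with $\omega(s)\le Ks^\mu$ for all $s\ge0$. Define
$$f(x)=\sup_{z\in\mathcal C}\bigl[f_0(z)-K\|x-z\|^\mu\bigr].$$
Then $f$ is tame and Hölder continuous, and $f\ge f_0\ge0$. For $t\in[0,t_0]$ and $x\in\mathcal C$, we have
$$c(t-t^2)\le f(\gamma(t))\le ct,\qquad f(x)+D(x,\gamma(t),t)\ge c(t-t^2).\tag{20}$$
The upper bound follows from $\omega(s)\le Ks^\mu$. The lower bounds follow from $f\ge f_0$ and $D(y,y,e)=0$.

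**The iterates.** By (13), we can choose $t_1\in(0,t_0]$ such that
$$\rho\|\gamma(t-2t^2)-\gamma(t)\|^2<ct^2\quad\text{for }0<t\le t_1.$$
Put $t_{k+1}=t_k-2t_k^2$. Then $1/t_{k+1}-1/t_k=2/(1-2t_k)\in[2,4]$, so
$$\frac1{4k+1/t_1}\le t_k\le\frac1k.$$
Define $z_k=(x_k,\zeta_k)$ by
$$x_k=\gamma(t_k),\qquad\zeta_k=\sqrt{c/\rho}\,\sin(t_1+\dots+t_{k-1}).$$
This sequence is bounded. It does not converge, because $t_k\to0$ and $\sum_kt_k=\infty$. By (20), $f(x_k)\to0$ and $f(x_k)\ge\frac34ct_k$, so the objective error is not $o(1/k)$.

**The surrogates.** Put
$$m_k=c(t_k-t_k^2),\qquad v_k=f(x_{k+1})+\tfrac\rho2\|z_{k+1}-z_k\|^2.$$
By (20) and the choice of $t_1$,
$$v_k<c(t_k-2t_k^2)+\tfrac c2t_k^2+\tfrac c2t_k^2=m_k.$$
For $z=(x,\zeta)$, define
$$g_k(z)=\max\Bigl\{f(x)+\tfrac\rho2\|z-z_k\|^2,\ \ v_k+\tfrac{m_k-v_k}2\min(1,\|z-z_{k+1}\|)\Bigr\}.$$
Its unique minimizer is $z_{k+1}$, where its value is $v_k$.

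The lower bound in (9) is immediate. The first entry of the maximum obeys the upper bound because $D\ge\frac\rho2\|x-y\|^2$. The second entry is less than $m_k$, and (20) together with $t_k\le1/k$ gives $m_k\le f(x)+D(x,x_k,1/k)$. Thus $\{z_k\}$ is an extended $D$-run, and (iii) fails. The same construction without $\zeta$ gives a $D$-run violating (ii).

Finally, $f(x_k)\ge m_k$, so the first entry is the larger one near the current iterate. The directional derivatives of $g_k$ and the objective therefore agree there. ∎

### Proof of Theorem 3

The surrogates are closed and strongly convex with a common modulus. So the iterates are well defined, have sufficient descent, and remain in the bounded sublevel set. By (12), there is a constant $L$ such that
$$G_k(x)-F(x)\le L\|x-x_k\|^2+\lambda\sum_{B\in\mathcal B}\bigl[Q(x_B;x_{k,B})-\|x_B\|^\nu\bigr].\tag{21}$$
Each bracket is the gap bound of Proposition 1(c) for $\psi(x)=\|x_B\|^2$ and the concave function $\phi(s)=s^{\nu/2}$. Hence the right side passes (6). Theorem 1(a) gives finite length, a limit $x^*$, and the rates.

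Let $d$ be feasible at $x^*$. Suppose first that some group has $x_B^*=0$ and $d_B\ne0$. Along $x^*+\tau d$, its penalty increases by a positive multiple of $\tau^\nu$. The penalties of the other zero groups cannot decrease, and all remaining terms are Lipschitz near $x^*$. Thus $\nabla F(x^*;d)=+\infty$.

Otherwise, take $x=x^*+\tau d$ in (21) and let $k\to\infty$. The first term tends to $L\tau^2\|d\|^2$. If $x_B^*=0$, then $d_B=0$, and the bracket equals $(1-\nu/2)\|x_{k,B}\|^\nu\to0$. If $x_B^*\ne0$, its limit is $O(\tau^2)$, because $\phi$ is smooth near $\|x_B^*\|^2$. So (7) holds, and $\nabla F(x^*;d)\ge0$. ∎

### Proof of Proposition 2

**(a)** We have $x_{k+1}=x_k/2>0$. Also $g_k\ge f$ everywhere, and $g_k-f=\frac12(x-x_k)^2$ near $x_k$. So (2) and (3) hold. The limit is $0$, where $\nabla f(0;-1)=-1$.

**(b)** The difference $g_k-f$ is non-negative and $C^1$, and it vanishes at $(z_k,h_k)$. This gives (2) and (3). The first two terms of $g_k$ are jointly $1$-strongly convex, and the last is convex.

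Assume inductively that $h_k>0$ and $s_k:=\|z_k\|\ge2$. Put
$$\xi=h_k(z_{k+1}-z_k)+(h_{k+1}-h_k)Jz_k.$$
Let $v$ be the gradient of $\frac34\|\cdot\|^{4/3}$ at $\xi$, so that $\xi=\|v\|^2v$. The optimality conditions are
$$z_{k+1}-z_k=-h_kv,\qquad2h_{k+1}=-\langle v,Jz_k\rangle.$$
Substituting the first into $\xi$ gives $(\|v\|^2+h_k^2)v=(h_{k+1}-h_k)Jz_k$. Hence $v=-\lambda_kJz_k$ for a real number $\lambda_k$, and
$$z_{k+1}=(I+\lambda_kh_kJ)z_k,\qquad2h_{k+1}=\lambda_ks_k^2,\qquad h_k-h_{k+1}=\lambda_k(\lambda_k^2s_k^2+h_k^2).\tag{22}$$
The last two equations force $\lambda_k>0$ and $0<h_{k+1}<h_k$. The first gives $s_{k+1}^2=s_k^2+\|z_{k+1}-z_k\|^2$. This completes the induction.

From $g_k(z_{k+1},h_{k+1})\le h_k^2$ we get $\|z_{k+1}-z_k\|^2\le2(h_k^2-h_{k+1}^2)$. Thus $s_k$ increases to a limit $s\le\sqrt6$. Since $h_k-h_{k+1}\to0$, (22) gives $\lambda_k\to0$ and then $h_k\to0$.

Moreover, $\lambda_ks_k=2h_{k+1}/s_k\le h_k$, so
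$$1-h_{k+1}/h_k\le2\lambda_kh_k.$$
The ratios $h_{k+1}/h_k$ lie in $(0,1)$ and have product zero. Therefore $\sum_k\lambda_kh_k=\infty$.

By (22), step $k$ rotates $z_k$ through the positive angle $\arctan(\lambda_kh_k)$. These angles tend to zero and have infinite sum. The limit points are thus exactly the circle $\{(z,0):\|z\|=s\}$. ∎
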